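# Battery Capacity Is Inapproximable in Five-Clock Energy Büchi Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm approximates the least battery capacity under which a five-clock weighted timed Büchi automaton has an accepting, energy-feasible run. It is $\Sigma^1_1$-hard to separate automata which need capacity at most $2$ from automata which need a capacity exponential in their size, with numbers written in binary. This gap is optimal up to the constant in the exponent: for every fixed number of clocks, a finite least capacity is at most exponential. We also show that, for arbitrarily many clocks, deciding whether some capacity suffices is PSPACE-complete. This holds although, already with three clocks, a feasible automaton need not have a feasible accepting lasso for any capacity.

**Keywords:** weighted timed automaton, energy problem, Büchi acceptance, weak upper bound, inapproximability

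## 1 Introduction

An energy problem asks whether a system which gains and spends a resource can operate forever without exhausting it [7]. Dziadek, Fahrenberg and Schlehuber-Caissier [11] study this question with two further features. A Büchi condition demands that some work is done again and again, and a weak upper bound models a battery which discards surplus energy. They solve the resulting *energy Büchi problem* for weighted timed automata with one clock, by searching for lassos in a corner-point abstraction. In closing, they ask whether the known undecidability results for richer models can be sharpened by means of Büchi conditions.

For several clocks, the closest such result is due to Bouyer, Larsen and Markey [9]. With no acceptance condition and no upper bound, they prove that feasibility for a given initial credit is undecidable with four clocks. They also prove that the existence of some sufficient credit is decidable in PSPACE.

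Undecidability of an exact threshold leaves room for approximation, and a designer would usually accept a battery which is somewhat too large. Related undecidable problems do become tractable in this way. Examples are Pareto domination in multi-priced timed automata [12] and the value problem for a class of weighted timed games [8].

In this work we show that approximation does not help for energy Büchi problems. We construct five-clock automata whose least capacity is either at most $2$ or exactly $K$, for any chosen $K\ge3$, and for which it is $\Sigma^1_1$-hard to tell which case holds. Hence no algorithm, whatever its running time, approximates the least capacity within a factor $2^{\delta n}$. Here $n$ is the size of the automaton in binary and $\delta>0$ is a constant. This answers the question of [11] for multiple clocks, at the price of one clock more than in [9]. We know of no earlier result of this kind for energy problems.

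The reduction uses both features of [11]. A positive loop fills the battery however small its gain is, a fact which the algorithms of [11, 13] exploit. We use it to turn the *sign* of a linear expression in the clocks into a large difference of energy. The Büchi condition forces a run to move on from each such sign test. The upper bound prevents it from paying for a failed test with energy saved earlier.

Our second contribution shows that the gap cannot be widened. For a fixed number of clocks, a finite least capacity is at most $2^{O(n)}$. For any number of clocks, deciding whether it is finite is PSPACE-complete, which extends the decidability result of [9] to Büchi conditions and finite batteries. As the example below shows, this cannot be decided by searching for lassos.

Section 2 gives the definitions and states the results. Section 3 proves inapproximability, Section 4 bounds the capacity, Section 5 decides its finiteness, and Section 6 concludes.

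**Running example.** A satellite spends each orbit, of length $1$, either working or charging. Work costs one unit of energy. Charging is possible only during a certain window of the orbit, and after each job the window must be moved to a later part of the orbit.

We model this with three clocks $x,y,z$ and two cycles:

$$\text{charge:}\quad p_0\xrightarrow{x=1,\ x\gets0}p_1\xrightarrow{y=1,\ y\gets0}p_2\xrightarrow{z=1,\ z\gets0}p_0,$$

$$\text{work:}\quad p_0\xrightarrow{z=0}p_3\xrightarrow{y=1,\ x\gets0}p_4\xrightarrow{y\gets0}p_5\xrightarrow[\bullet]{z=1,\ z\gets0}p_0 .$$

The rate is $+1$ in $p_1$, it is $-1$ in $p_3,p_4,p_5$, and it is $0$ elsewhere. The initial location is $p_4$, and the edge marked $\bullet$ must be taken infinitely often.

Let $a_0=0$, and let $a_j$ be the value of $z$ when $p_4$ is left for the $j$-th time. The guards enforce $a_0\le a_1\le\dots\le1$. Between jobs $j$ and $j+1$, each charging orbit gains $a_j-a_{j-1}$. A full battery of capacity $1$ therefore suffices: take $a_j=1-2^{-j}$ and charge $2^j$ times after job $j$.

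In a lasso, however, the sequence $(a_j)$ takes finitely many values and so is eventually constant. The same holds in a run with integer delays, which is the kind of run a corner-point abstraction represents. From then on charging gains nothing. Hence no accepting run of either kind is feasible, whatever the credit and the capacity.

## 2 Battery Capacity in Weighted Timed Automata

We use the model of [11]. A *clock constraint* over a finite set $X$ of clocks is a possibly empty conjunction of comparisons $x\bowtie a$, where $x\in X$, $a\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 2.1 (WTBA).** A *weighted timed Büchi automaton* $A=(\mathcal M,Q,q_0,X,I,E,r)$ has finite sets of colors $\mathcal M$, locations $Q$, clocks $X$ and edges $E$, and an initial location $q_0$. Each location $q$ has a clock constraint $I(q)$, its invariant, and a rate $r(q)\in\mathbb Z$. Each edge joins two locations, carries a set of colors and a clock constraint as its guard, and may reset clocks to natural numbers.

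Edges have no weights. The *size* of $A$ is the length of its description with numbers in binary.

A *state* is a pair $(q,v)$ where $v\colon X\to\mathbb R_{\ge0}$ satisfies $I(q)$. The initial state is $(q_0,\mathbf 0)$. There are two kinds of transitions between states:

- A *delay* of duration $d\ge0$ adds $d$ to all clocks and has weight $r(q)d$.
- A *switch* follows an edge whose guard holds and applies its resets. It has duration and weight $0$.

A *run* is a sequence of consecutive transitions, and an *infix* is a finite contiguous part of a run. Weights and durations add up along runs. An infinite run is *accepting* if it starts in the initial state, sees every color infinitely often, and has infinite duration.

Let $c\le b$ be natural numbers, the *initial credit* and the *capacity* (or weak upper bound). A run with weights $w_1,w_2,\dots$ has energy levels $e_1=c$ and $e_{i+1}=\min(b,e_i+w_i)$. It is *$(c,b)$-feasible* if all $e_i$ are non-negative. We also allow $b=\infty$.

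**Lemma 2.2.** *A run is $(c,b)$-feasible iff all its prefixes have weight at least $-c$ and all its infixes have weight at least $-b$.*

*Proof.* By induction, $e_j$ is the minimum of $c+w_1+\dots+w_{j-1}$ and the numbers $b+w_i+\dots+w_{j-1}$ for $2\le i\le j$. ∎

Weight accumulates linearly during a delay, so splitting a delay does not affect feasibility. We split delays without further mention.

**Definition 2.3.** The *least capacity* $\mathsf{cap}(A)$ is the least integer $b\ge1$ for which $A$ has a $(b,b)$-feasible accepting run. If there is none, then $\mathsf{cap}(A)=\infty$.

Our main result is proved in Section 3.

**Theorem 2.4.** *There are a $\Sigma^1_1$-hard set $H\subseteq\mathbb N$ and a computable family of WTBAs $A_{m,K}$, for $m\ge0$ and $K\ge3$, such that:*

1. *if $m\in H$, then $A_{m,K}$ has a $(0,2)$-feasible accepting run, so $\mathsf{cap}(A_{m,K})\le2$;*
2. *if $m\notin H$, then $\mathsf{cap}(A_{m,K})=K$.*

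*Each $A_{m,K}$ has five clocks, one color, only non-strict constraints, and size $O(m+\log K)$. The number of locations does not depend on $m$ or $K$.*

Taking $K=b+1$ shows that the five-clock energy Büchi problem is $\Sigma^1_1$-hard for every fixed finite capacity $b\ge2$ and credit $c\le b$. Taking $K$ large gives inapproximability.

**Corollary 2.5.** *There is $\delta>0$ such that no algorithm, given a five-clock WTBA $A$ of size $n$ with $\mathsf{cap}(A)<\infty$, always returns a number $b$ with $\mathsf{cap}(A)\le b\le2^{\delta n}\,\mathsf{cap}(A)$.*

*Proof.* Let $K=2^{m+3}$. Then $A_{m,K}$ has size at most $C(m+1)$ for some constant $C$. Put $\delta=1/C$. The algorithm would return at most $2^{m+2}$ if $m\in H$, and at least $2^{m+3}$ otherwise. It would thus decide $H$. ∎

For the matching bound, consider a WTBA with $k$ clocks. Let $N-2$ be the largest constant in its guards, invariants and resets, or $0$ if there is none. Put

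$$W=\max\bigl(1,\max_q|r(q)|\bigr),\qquad D_0=|Q|\,(N+1)^k(2k+1)^{2k},\qquad D=(|\mathcal M|+1)D_0+1 .$$

**Theorem 2.6.** *If a WTBA $A$ has an accepting run whose prefix weights do not tend to $-\infty$, then $\mathsf{cap}(A)\le2WD+1$.*

In particular, every finite least capacity obeys this bound. For fixed $k$ the bound is $2^{O(n)}$, so returning it approximates $\mathsf{cap}(A)$ within a factor $2^{O(n)}$. Thus Corollary 2.5 is optimal up to the value of $\delta$. The theorem also shows that $\mathsf{cap}(A)$ is finite iff there is a $(c,\infty)$-feasible accepting run for some $c$.

**Theorem 2.7.** *Given a WTBA $A$ with any number of clocks, it is PSPACE-complete to decide whether $\mathsf{cap}(A)<\infty$.*

Theorems 2.6 and 2.7 allow strict constraints. They are proved in Sections 4 and 5.

## 3 Inapproximability

A loop with gain $\ell$ can recharge the battery only if $\ell>0$. Our automata will therefore be able to test strict inequalities, but not equalities. We first show that strict tests suffice to simulate a counter machine forever, and then implement such tests by energy loops.

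Undecidability in the absence of exact tests was studied for hybrid automata by Henzinger and Raskin [16]. Encoding counters by exponentially small values of wrapping clocks, and adding such values to a weight, are standard techniques [14, 6].

### Programs with strict tests

A *program* has four registers $x_1,x_2,y,\varepsilon$ with values in $[0,1]$, all initially $1$. It is a finite directed graph with an initial node and some marked arcs. Each arc carries one of two instructions:

- $\mathsf{guess}(u)$ gives register $u$ an arbitrary value in $[0,1]$.
- $\mathsf{test}(\ell>0)$ changes nothing. Here $\ell$ is an affine form with integer coefficients which *omits at least one register*.

An *execution* is an infinite path from the initial node, together with values for its guesses. It is *recurring* if it takes marked arcs infinitely often, and *valid* if all its tests hold. It is *light* if at every test the negative terms of $\ell$ sum to at least $-1$.

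**Lemma 3.1.** *There are a $\Sigma^1_1$-hard set $H$ and computable programs $\Pi_m$, all on the same graph and with coefficients of $O(m+1)$ bits, such that:*

1. *if $m\in H$, then $\Pi_m$ has a valid, light, recurring execution;*
2. *if $m\notin H$, then $\Pi_m$ has no valid recurring execution.*

*Proof.* A nondeterministic two-counter machine is a finite graph with an initial node, whose transitions are labeled $\mathsf{inc}_j$, $\mathsf{dec}_j$ or $\mathsf{zero}_j$ for $j\in\{1,2\}$. These increment counter $c_j$, decrement it provided $c_j>0$, and check $c_j=0$. It is $\Sigma^1_1$-hard to decide whether such a machine has a computation which takes marked transitions infinitely often [2].

Let $U$ be an interpreter which reads the code of a machine from its first counter and simulates it step by step. It takes a marked transition exactly when the simulated machine does. By Minsky's encoding [17], two counters suffice for $U$. Let $H$ be the set of $m$ for which $U$, started with counters $(m,0)$, has a computation with infinitely many marked transitions. Then $H$ is $\Sigma^1_1$-hard.

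We represent $c_j$ by $x_j\approx4^{-c_j}$. Register $y$ is scratch space and $\varepsilon$ is a tolerance. Define the macros

$$\begin{aligned}
\mathsf{shrink}(F)&:\quad\mathsf{guess}(y);\ \mathsf{test}(\varepsilon-Fy>0);\ \mathsf{guess}(\varepsilon);\ \mathsf{test}(y-\varepsilon>0),\\
\mathsf{near}(\alpha,\beta)&:\quad\mathsf{test}(\varepsilon+\alpha-\beta>0);\ \mathsf{test}(\varepsilon+\beta-\alpha>0).
\end{aligned}$$

The first replaces $\varepsilon$ by a value below $\varepsilon/F$. The second checks $|\alpha-\beta|<\varepsilon$.

The program $\Pi_m$ starts with the prologue

$$\mathsf{shrink}(4^{m+1});\ \mathsf{guess}(x_1);\ \mathsf{near}(4^mx_1,1)$$

and then follows the graph of $U$. Each transition of $U$ is replaced by $\mathsf{shrink}(8)$, followed by

$$\begin{aligned}
\mathsf{inc}_j&:\quad\mathsf{guess}(y);\ \mathsf{near}(y,x_j);\ \mathsf{guess}(x_j);\ \mathsf{near}(4x_j,y),\\
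\mathsf{dec}_j&:\quad\mathsf{test}(1-2x_j>0);\ \mathsf{guess}(y);\ \mathsf{near}(y,4x_j);\ \mathsf{guess}(x_j);\ \mathsf{near}(x_j,y),\\
\mathsf{zero}_j&:\quad\mathsf{test}(2x_j-1>0).
\end{aligned}$$

The last arc of this sequence is marked iff the transition is. Every test omits $x_1$ or $x_2$.

For (1), follow a computation witnessing $m\in H$ and keep $x_j=4^{-c_j}$ exactly. In $\mathsf{shrink}(F)$, choose $y=\varepsilon/(2F)$ and then $\varepsilon=y/2$, so that $\varepsilon$ stays positive. Choose the other guesses so that the two arguments of each $\mathsf{near}$ are equal; they are then at most $1$. Every test holds, and its only negative term is at least $-1$.

For (2), take a valid execution. We show by induction on $i$ that its first $i$ machine transitions form a computation of $U$ from $(m,0)$, after which

$$|4^{c_j}x_j-1|<\tfrac14+\sum_{h=1}^{i}2^{-h-3}\qquad(j=1,2).\tag{1}$$

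After the prologue we have $|4^mx_1-1|<\varepsilon<4^{-m-1}$ and $x_2=1$. This gives the case $i=0$.

The right-hand side of (1) is always below $1/2$. Hence (1) implies that $x_j>1/2$ if $c_j=0$, and that $x_j<1/2$ if $c_j\ge1$. So the next machine transition of the execution is enabled in $U$.

During the $i$-th transition, after its $\mathsf{shrink}$, we have $\varepsilon<4^{-m-1}8^{-i}$. The counter concerned has old value $c\le m+i-1$. Let $x$ and $x'$ be the old and new values of its register. An increment gives $|4x'-x|<2\varepsilon$, and a decrement gives $|x'-4x|<2\varepsilon$. In either case $4^{c_j}x_j$ changes by less than $2\cdot4^c\varepsilon<2^{-i-3}$. A zero test does not change it. This proves (1).

A valid recurring execution thus yields a computation witnessing $m\in H$. ∎

### Registers as clocks

Fix $K\ge3$ and let $P=2K+4$. The automaton $A_{m,K}$ has a clock $z$ and, for each register, a clock of the same name. In the locations built in this subsection and in the gadgets of the next, the invariant bounds all clocks by $P$. These locations also have an uncolored self-loop $u=P,\ u\gets0$ for each register clock $u$. Register clocks thus run modulo $P$.

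We assemble the automaton from *blocks*. A block from $p$ to $p'$ is a path

$$p\xrightarrow{\ g_1\ }p_1\xrightarrow{\ g_2,\ R\ }p_2\xrightarrow{\ z=P,\ z\gets0\ }p'$$

through fresh locations $p_1,p_2$, where only $p_1$ may have a nonzero rate. Each block starts with $z=0$ and so lasts exactly $P$ time units. A register clock *holds* $\alpha\in[0,1]$ if its value is $2+\alpha$ at the boundary between two blocks.

For a register clock $u$ and $a\in\mathbb Z$, we use the following blocks.

| block | $g_1$ | rate of $p_1$ | $g_2$ | $R$ |
|---|---|---|---|---|
| $\mathsf{add}(a,1)$ | $z=1$ | $a$ | $z=2$ | none |
| $\mathsf{add}(a,u)$ | $u=4$ | $a$ | $z=2$ | none |
| $\mathsf{set}(u)$ | $z=0$ | $0$ | $P-3\le z\le P-2$ | $u\gets0$ |
| $\mathsf{up}(u)$ | $z=0\wedge u\le2K+1$ | $0$ | $u=2K+2$ | $u\gets0$ |
| $\mathsf{back}(u)$ | $z=0\wedge u\ge2K+2$ | $0$ | $u=2K$ | $u\gets0$ |

**Lemma 3.2.** *Suppose a block starts with $z=0$ and all register clocks in $[2,P-1]$. For $\mathsf{add}(a,u)$, suppose that $u$ holds $\alpha$. For $\mathsf{up}$ and $\mathsf{back}$, suppose that $g_1$ is satisfied. Then the block can be traversed, and its traversals have the following effects:*

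- *$\mathsf{add}(a,1)$ has weight $a$, and $\mathsf{add}(a,u)$ has weight $a\alpha$;*
- *after $\mathsf{set}(u)$, clock $u$ holds a value in $[0,1]$, and every such value is possible;*
- *$\mathsf{up}(u)$ increases $u$ by $2$, and $\mathsf{back}(u)$ decreases $u$ by $2K$.*

*The last three blocks have weight $0$. No other register clock changes, and all end in $[2,P-1]$.*

*Proof.* A register clock which is not reset by $R$ wraps once and returns to its starting value.

Let $u_0$ be the starting value of $u$. In $\mathsf{add}(a,u)$, the guard $u=4$ holds only at $z=4-u_0=2-\alpha$, so the run spends time $\alpha$ in $p_1$. In $\mathsf{add}(a,1)$ it spends time $1$ there.

If $R$ resets $u$ at $z=t$, then $u$ ends with value $P-t$. In $\mathsf{set}(u)$, the time $t$ ranges over $[P-3,P-2]$. In $\mathsf{up}(u)$, the guard $g_2$ holds only at $t=2K+2-u_0$, which gives the final value $u_0+2$. In $\mathsf{back}(u)$, it holds only after the wrap, at $t=P-u_0+2K$, which gives $u_0-2K$. ∎

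### Enforcing tests

Each node of $\Pi_m$ becomes a location of rate $0$, and each arc from $p$ to $p'$ becomes a *gadget*. The gadget for $\mathsf{guess}(u)$ is the block $\mathsf{set}(u)$.

For $\mathsf{test}(\ell>0)$, pick a register $u$ which $\ell$ omits. An edge with guard $z=0$ leads from $p$ to a fresh location $h$ of rate $0$. Three paths leave $h$:

- The *charging loop* has one $\mathsf{add}$ block for each term of $\ell$, those with negative coefficients first, and returns to $h$.
- The *toll loop* consists of $\mathsf{up}(u)$ and $\mathsf{add}(-1,1)$, and returns to $h$.
- The *exit* is the block $\mathsf{back}(u)$ and leads to $p'$.

The idle clock $u$ counts the tolls without losing the value it holds. This is why $K$ costs only $O(\log K)$ bits and no further clock.

**Lemma 3.3.** *Suppose a test gadget is entered with $z=0$ and with each register clock holding a value in $[0,1]$. Let $\bar\ell$ be the corresponding value of $\ell$. A traversal consists of exactly $K$ toll loops and any number $n\ge0$ of charging loops, in any order, followed by the exit. It has weight $n\bar\ell-K$ and restores all register clocks.*

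*Proof.* Let $u$ hold $\alpha$ on entry. After $j$ toll loops its value is $2+\alpha+2j$. Since $0\le\alpha\le1$, the toll loop is enabled iff $j<K$, and the exit is enabled iff $j\ge K$. The exit then restores the value $2+\alpha$. The clocks occurring in $\ell$ never change, so by Lemma 3.2 each charging loop has weight $\bar\ell$. ∎

To complete $A_{m,K}$, we put the only color on the final edge of each gadget whose arc is marked. We then add three locations without invariants or wrapping loops. The first is the initial location. It has rate $1$ and two outgoing edges:

- An edge $z=3,\ z\gets0$ leads to the initial node of $\Pi_m$. After it, every register clock holds $1$.
- An edge $z=0$ leads to a location of rate $-1$. From there an edge $z=K$ leads to a sink of rate $0$ with a colored self-loop. We call this branch the *escape*.

*Proof of Theorem 2.4.* The graph of $A_{m,K}$ is fixed, its constants are at most $P$, and its rates have $O(m+1)$ bits. This gives the size bound. The other syntactic claims can be read off the construction.

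Let $m\in H$. We follow a valid, light, recurring execution of $\Pi_m$, with $c=0$ and $b=2$. The first three time units fill the battery, and guesses cost nothing. At a test we have $\bar\ell>0$, and we repeat $K$ times one toll loop followed by $\lceil1/\bar\ell\rceil$ charging loops.

A toll lowers the energy from $2$ to $1$. By lightness, a charging loop begun at level $e\ge1$ first descends to no less than $e-1\ge0$. It then ascends to $\min(2,e+\bar\ell)$. So the battery is full again before the next toll and on exit. The run is $(0,2)$-feasible and sees the color infinitely often. Its duration is infinite, because each block lasts $P$.

Now let $m\notin H$. An accepting run which avoids the escape sees the color infinitely often, so it leaves every gadget it enters. By Lemmas 3.2 and 3.3, it describes a recurring execution of $\Pi_m$. By Lemma 3.1, some test in this execution has $\bar\ell\le0$. The traversal of that gadget is an infix of weight at most $-K$.

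An accepting run through the escape also has an infix of weight $-K$, and it is $(K,K)$-feasible. Lemma 2.2 now gives $\mathsf{cap}(A_{m,K})=K$. ∎

Large rates serve only to keep the automaton small. Replacing each $\mathsf{add}(a,\cdot)$ by $|a|$ blocks of rate $\pm1$ preserves parts (1) and (2) of the theorem. Hence no constant approximation factor is achievable for five clocks even with rates in $\{-1,0,1\}$.

## 4 Bounding the Capacity

Let $A$ now be an arbitrary WTBA with $k$ clocks. As in [3] and [11, Section 3], we add $x\le N$ to all invariants and an uncolored self-loop $x=N,\ x\gets N-1$ to all locations, for every clock $x$. No original constraint distinguishes values above $N-2$. Runs of the two automata therefore correspond by inserting or deleting these loops, which preserves colors, durations and weights. So we assume from now on that all clocks are bounded by $N$.

A *round* is a finite run of duration at least $1$ which sees every color. A run from the initial state is accepting iff it is a concatenation of infinitely many rounds.

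### Changing time

A *time change* is an increasing bijection $f\colon\mathbb R\to\mathbb R$ with $f(t+1)=f(t)+1$. Such maps are known as timed automorphisms; see [5]. Place a finite run $\rho$ anywhere on the time axis. We obtain $f(\rho)$ by replacing each state $(q,v)$ at time $t$ with the state $(q,v^f)$ at time $f(t)$, where

$$v^f(x)=f(t)-f(t-v(x)).$$

**Lemma 4.1.** *$f(\rho)$ is a run along the same edges as $\rho$, and $f^{-1}(f(\rho))=\rho$.*

*Proof.* For an integer $a$ we have $f(t)-f(t-a)=a$. As $f$ is increasing, $v(x)\bowtie a$ iff $v^f(x)\bowtie a$. Thus guards, invariants and resets are respected. During a delay, $t-v(x)$ is constant, so $v^f(x)$ advances exactly as $f(t)$ does. The last claim follows by substitution. ∎

### Short rounds

We next shorten runs while keeping both end states exactly. Keeping only their regions would not suffice, since the gain of a later loop depends on the exact clock values.

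**Lemma 4.2.** *If there is a finite run from $s$ to $s'$, then there is one of duration at most $D_0$. If there is a round from $s$ to $s'$, then there is one of duration at most $D$.*

*Proof.* Suppose a run from $s$ to $s'=(q',v')$ has duration above $D_0$. Place it so that it ends at time $0$. For $0\le i\le D_0$, let $(q_i,v_i)$ be a state of the run at time $-i$.

Write $\{a\}$ for the fractional part of $a$. For each $i$ we record $q_i$, the integer parts of $v_i$, and the order, including ties, of the $2k+1$ numbers $0$, $\{v_i(x)\}$, $\{v'(x)\}$ for $x\in X$. There are at most $D_0$ different records, so two indices $i>j$ have the same one.

Hence some increasing bijection $g$ of $[0,1]$ fixes every $\{v'(x)\}$ and sends every $\{v_j(x)\}$ to $\{v_i(x)\}$. Extend it by $g(a+1)=g(a)+1$, and apply the time change $f(t)=-g(-t)$ to the suffix starting in $(q_j,v_j)$. The result has duration $j$. Its first valuation is $g\circ v_j=v_i$ and its last is $g\circ v'=v'$.

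It can therefore replace the suffix starting in $(q_i,v_i)$, which shortens the run by at least $1$. Repeating this proves the first claim.

For a round, keep its first time unit and one switch for each color not seen during that unit. Then shorten the at most $|\mathcal M|+1$ remaining pieces. ∎

*Proof of Theorem 2.6.* Let $G=WD$. In a run of duration at most $D$, every infix has weight at least $-G$.

Let $\rho$ be the given accepting run, and let $g(t)$ be its weight up to time $t$. The function $g$ is continuous, and $L=\limsup_{t\to\infty}g(t)>-\infty$. There are two cases.

*Case 1: there are arbitrarily late times $a<a'$ with $g(a')-g(a)\ge G$.* Given such a pair, move $a'$ to the first time after $a$ at which $g$ equals $g(a)+G$. Then move $a$ to the last time before $a'$ at which $g$ equals $g(a)$. The resulting infix has weight $G$, and all its prefixes have weight in $[0,G]$. We call such an infix a *climb*.

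Since $\rho$ is accepting, we can write $\rho=\rho_1\kappa_1\rho_2\kappa_2\cdots$ with rounds $\rho_i$ and climbs $\kappa_i$. By Lemma 4.2, replace each $\rho_i$ by a round of duration at most $D$ with the same end states. The new run is accepting.

With capacity $G$, each new round is feasible from a full battery. Each climb is feasible from an empty battery and fills it, so by monotonicity it does the same from any level. Hence the new run is $(G,G)$-feasible.

*Case 2: there is $t_0$ such that $g(a')-g(a)<G$ whenever $t_0\le a<a'$.* Then $L$ is finite, and $g(a)\ge L-G$ for all $a\ge t_0$. Choose $t_1\ge t_0$ such that $g\le L+1$ from $t_1$ on. Every infix after $t_1$ then has weight at least $-G-1$.

Replace the part before $t_1$ by a run of duration at most $D_0$ with the same end states. In the resulting accepting run, every infix has weight at least $-2G-1$. By Lemma 2.2, $\mathsf{cap}(A)\le2G+1$. ∎

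**Running example.** By charging longer after each job, the satellite can gain any amount of energy at arbitrarily late times. Such a run falls under Case 1. The proof shortens what lies between the climbs but keeps the climbs themselves. Their durations must grow without bound, because the windows shrink.

## 5 Deciding Whether Some Capacity Suffices

By Theorem 2.6, it suffices to keep the weight above a fixed level at infinitely many points of a run. So only the total weight of each round matters. We first describe these weights in linear real arithmetic, and then search for an infinite sequence of rounds.

The description samples a run at fixed phases, as in digitization [15]. Tracking several samples in one graph with vector weights follows the idea of the simplex automaton of [12].

### Profiles

A *shape* is a tuple $\tau=(d,h,q,u,q',u')$. Here $1\le d\le2k+2$ and $0\le h<d$ are integers, and $(q,u)$, $(q',u')$ are states whose clock values are multiples of $1/d$.

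We divide the time axis into *cells* $[\frac{i-1}d,\frac id]$ for $i\in\mathbb Z$. The *class* of this cell is the $j\in\{1,\dots,d\}$ with $j\equiv i\pmod d$.

A *$\tau$-round* is a round from $(q,u)$ at time $0$ to $(q',u')$ at a time in $h/d+\mathbb N$, with no switch at the midpoint of a cell. Its *profile* is the vector $w\in\mathbb Z^d$ in which $w_j$ is the sum of its rates at the midpoints of the cells of class $j$ that it covers.

A vector of *widths* is a $\lambda\in\mathbb R^d$ with positive entries which sum to $1$. A time change *has widths $\lambda$* if it fixes $0$ and maps cells of class $j$ to intervals of length $\lambda_j$. Every such time change turns the first and last valuations of a $\tau$-round into

$$u_\lambda(x)=\sum_j n_j(x)\lambda_j,\qquad u'_\lambda(x)=\sum_j n'_j(x)\lambda_j .$$

Here $n_j(x)$ and $n'_j(x)$ count the cells of class $j$ in $[-u(x),0]$ and in $[h/d-u'(x),\,h/d]$. These integers depend only on $\tau$ and are computable in polynomial time.

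**Lemma 5.1.** *Let $\gamma\in\mathbb R$. There is a round from $(q,v)$ to $(q',v')$ of weight above $\gamma$ iff there are a shape $\tau=(d,h,q,u,q',u')$, a profile $w$ of a $\tau$-round, and widths $\lambda$ with*

$$v=u_\lambda,\qquad v'=u'_\lambda,\qquad\lambda\cdot w>\gamma .$$

*Proof.* Suppose $\tau$, $w$ and $\lambda$ are given, and let $\rho$ be a $\tau$-round with profile $w$ and duration $T$. It has finitely many switches, none at a midpoint. So for some $0<\eta<1/(2d)$, its rate is constant within distance $\eta$ of each midpoint.

For $0<\zeta<1$, take a time change $f$ with widths $\lambda$ which maps each of these neighborhoods onto a fraction $1-\zeta$ of the image of its cell. By Lemma 4.1, $f(\rho)$ is a run from $(q,v)$ to $(q',v')$. It is a round, as $f(T)\ge f(1)=1$. Its weight differs from $\lambda\cdot w$ by at most $2W\zeta\lceil T\rceil$, and so exceeds $\gamma$ for small $\zeta$.

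Conversely, let $\rho$ be a round from $(q,v)$ to $(q',v')$ of weight above $\gamma$, placed on $[0,T]$. Let $0=z_0<\dots<z_{d-1}$ be the distinct fractional parts of the numbers $0$, $T$, $-v(x)$ and $T-v'(x)$ for $x\in X$. Then $d\le2k+2$. Put $z_d=1$ and $\lambda_j=z_j-z_{j-1}$.

Consider the $\theta\in(0,1)$ which are not the fractional part of $T$ or of a switching time. For these, let $S(\theta)$ be the sum of the rates of $\rho$ at the times $\theta,\theta+1,\dots$ below $T$. Then $S$ is a step function, and $\int_0^1S$ is the weight of $\rho$. Choose $\theta_j\in(z_{j-1},z_j)$ at which $S$ is defined and maximal on that interval. We obtain

$$\sum_j\lambda_jS(\theta_j)\ \ge\ \int_0^1S\ >\ \gamma .$$

Let $f$ be a time change with $f(z_j)=j/d$ and $f(\theta_j)=(j-\frac12)/d$. By the choice of the $z_j$, the duration and the end valuations of $f(\rho)$ are multiples of $1/d$. Thus $f(\rho)$ is a $\tau$-round for some shape $\tau$, with profile $(S(\theta_1),\dots,S(\theta_d))$. Finally, $f^{-1}$ has widths $\lambda$ and maps $f(\rho)$ to $\rho$. Hence $v=u_\lambda$ and $v'=u'_\lambda$. ∎

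### Certificates

A shape may have infinitely many profiles. The next lemma replaces them by finitely many short objects. Polynomials are in the size of $A$.

**Lemma 5.2.** *For each pair of locations $(q,q')$ there is a set of strings, called certificates, with the following properties.*

1. *Certificates have polynomial length and can be recognized in polynomial space.*
2. *From a certificate $\sigma$ one can compute, in polynomial time, an existential formula $\varphi_\sigma(v,v',\gamma)$ of linear real arithmetic.*
3. *There is a round from $(q,v)$ to $(q',v')$ of weight above $\gamma$ iff $\varphi_\sigma(v,v',\gamma)$ holds for some certificate $\sigma$ for $(q,q')$.*

*Proof.* Fix a shape $\tau=(d,h,q,u,q',u')$. Extend $A$ by a clock $\xi$ with invariant $\xi\le1/d$. Give every location a self-loop $\xi=1/d,\ \xi\gets0$, called a *tick*, and add the guard $0<\xi<1/d$ to all edges of $A$. If $\xi$ starts at $1/(2d)$, then ticks occur exactly at midpoints, and switches of $A$ are forbidden exactly there.

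In the location, also record the set of colors seen, the number of ticks modulo $d$, and whether at least $d$ ticks have occurred. Label a tick of class $j$ in location $p$ by $r(p)$ times the $j$-th unit vector of $\mathbb Z^d$. Label all other transitions by $0$.

The *source* is the state $(q,u)$ with $\xi=1/(2d)$ and an empty record. The *target* is the state $(q',u')$ with $\xi=1/(2d)$ whose record shows all colors, $h$ ticks modulo $d$, and at least $d$ ticks. Runs from source to target correspond to $\tau$-rounds, and their labels sum to the profile.

Now multiply all clock constants and values by $2d$ and form the region graph [1]. Every run follows a walk in this graph, and every walk from the region of the source is followed by a run from the source. Source and target have integer valuations, so their regions are singletons. The profiles of $\tau$-rounds are therefore exactly the label sums of walks from source to target. Vertices can be encoded with a polynomial number $\nu$ of bits, and adjacency is decidable in polynomial time.

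We introduce two kinds of certificates.

- A *path certificate* $(\tau,w)$ has as $w$ the label sum of a walk from source to target of length at most $2^\nu$.
- A *loop certificate* $(\tau,w)$ has as $w$ the label sum of a closed walk of length at most $2^\nu$, through a vertex which lies on some walk from source to target.

The entries of $w$ are at most $W2^\nu$ in absolute value. Both kinds are recognized by guessing the walks one vertex at a time, so Savitch's theorem gives (1).

The formula $\varphi_\sigma$ states that there are widths $\lambda$ with $v=u_\lambda$ and $v'=u'_\lambda$ which satisfy one more inequality. For a path certificate this is $\lambda\cdot w>\gamma$, and for a loop certificate it is $\lambda\cdot w>0$. This gives (2).

For (3), fix $\tau$ and $\lambda$, and call $\lambda\cdot w$ the *value* of a walk with label sum $w$. A path certificate is itself a profile. The closed walk of a loop certificate with positive value can be repeated to give profiles of arbitrarily large value.

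Conversely, a walk from source to target decomposes into a simple path and simple cycles. If its value exceeds $\gamma$, then either one of the cycles has positive value, or the path has value above $\gamma$. Together with Lemma 5.1 this proves (3). ∎

### Algorithm complexity

An *infinite clique* of a formula $\psi(\mathbf x,\mathbf y)$ is a sequence of pairwise distinct real vectors $\mathbf a_1,\mathbf a_2,\dots$ with $\psi(\mathbf a_i,\mathbf a_j)$ for all $i<j$. The use of such sequences for liveness goes back to Dang and Ibarra [10]. We need the following result of Bergsträßer, Ganardi, Lin and Zetzsche.

**Theorem 5.3 ([4]).** *Given an existential formula $\psi(\mathbf x,\mathbf y)$ of linear real arithmetic, one can construct in polynomial time an existential sentence of linear real arithmetic which holds iff $\psi$ has an infinite clique. In particular, the existence of an infinite clique is decidable in NP.*

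*Proof of Theorem 2.7.* We claim that $\mathsf{cap}(A)<\infty$ iff there are a location $q$, a certificate $\sigma_0$ for $(q_0,q)$, a certificate $\sigma$ for $(q,q)$, and a sequence $(v_i,e_i)_{i\ge1}$ such that, for all $i<j$,

$$\bigl(\exists\gamma\colon\varphi_{\sigma_0}(\mathbf 0,v_i,\gamma)\bigr)\ \wedge\ e_i\ge0\ \wedge\ \varphi_\sigma(v_i,v_j,e_j-e_i).\tag{2}$$

Suppose that $A$ has a $(b,b)$-feasible accepting run, and cut it into rounds. After merging consecutive rounds, we may assume that they all end in the same location $q$. Let $(q,v_i)$ be the state and $g_i$ the total weight after round $i$. Put $e_i=b+g_i+2^{-i}$, which is non-negative by Lemma 2.2.

For $i<j$, the part of the run from $(q,v_i)$ to $(q,v_j)$ is a round of weight $g_j-g_i>e_j-e_i$. By Lemma 5.2, each index $i$ has a certificate for the first conjunct of (2), and each pair $i<j$ has one for the last. There are finitely many certificates. The pigeonhole principle and Ramsey's theorem yield an infinite subsequence on which both certificates are constant.

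Conversely, suppose that (2) holds. Lemma 5.2 gives a round from the initial state to $(q,v_1)$, of some weight $g_1$. It also gives rounds from $(q,v_i)$ to $(q,v_{i+1})$ of weight above $e_{i+1}-e_i$. Their concatenation is accepting, and its weight on reaching $(q,v_i)$ is at least $g_1+e_i-e_1\ge g_1-e_1$. By Theorem 2.6, $\mathsf{cap}(A)<\infty$. This proves the claim.

The algorithm enumerates $q$, $\sigma_0$ and $\sigma$ and checks the certificates. It then applies Theorem 5.3 to (2), with one unconstrained coordinate added to the vectors so that distinctness is no restriction. All of this takes polynomial space.

For hardness we reduce from reachability in timed automata, which is PSPACE-hard [1]. Set all rates to $0$, and add an edge from the target location to a sink without invariant. Put the only color on a self-loop of this sink. Then $\mathsf{cap}(A)$ is finite iff the target is reachable. ∎

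**Running example.** Take as $v_i$ the valuation in $p_0$ after the $i$-th job, which is $(x,y,z)=(2^{1-i},2^{-i},0)$. These valuations converge to one from which charging is impossible. No feasible accepting run returns to the same valuation after two different jobs and stays with it, so the infinite clique takes over the role that a lasso plays for one clock.

## 6 Conclusion

We have determined how well the battery of a weighted timed Büchi automaton can be sized when there are at least five clocks. One can decide in polynomial space whether any battery suffices. For a fixed number of clocks, a sufficient capacity is given by a formula and is within a factor $2^{O(n)}$ of the optimum. No algorithm achieves the factor $2^{\delta n}$. The one-clock results of [11] therefore cannot be extended to five clocks even approximately.

Our reduction uses one clock each for the time reference, the two counters, the scratch value and the tolerance. We have not determined whether fewer clocks suffice for inapproximability. The reduction also needs both the Büchi condition and the finite battery, so it gives no lower bound for approximation when either is absent.
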